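# A SHORT PROOF OF CUMULATIVE-VARIANCE ADAPTIVITY FOR DECENTRALIZED STORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Noise-Adaptive Decentralized STORM, each node chooses its own random stepsize and moves along a direction that contains the estimation errors of all nodes. The existing convergence proof handles this by establishing an almost-sure bound on the ratio of any two stepsizes. We prove the same theorem without such a bound. Multiplying a node's squared error by one plus the sum of its last $d_G$ refresh coefficients, where $d_G$ is the graph diameter, makes the usual STORM recursion control that error at the largest stepsize in the network. The theorem then follows from four short lemmas, with the same assumptions, rate and logarithmic factor, and with an explicit constant. Bounded noise is needed in only one line, and a fourth-moment condition that includes Gaussian noise can replace it.

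## 1 INTRODUCTION

Noise-Adaptive Decentralized STORM was introduced in *Cumulative-Variance-Adaptive Decentralized STORM* (Anonymous, 2026), which we call the source paper. Its main theorem bounds the expected gradient norm after $T$ rounds by a constant multiple of

$$T^{-1/2}\,(1+\mathcal V_T^{1/4})\sqrt{\log(2+\sqrt{\mathcal V_T})},$$

where $\mathcal V_T$ is the expected variance accumulated along the run. The hyperparameters may be any positive numbers.

The main difficulty is a mismatch of weights. The STORM recursion controls the error of node $j$ weighted by the stepsize of node $j$. Descent requires the same error weighted by the stepsizes of the other nodes. The source paper bridges this gap by bounding the increments of models, estimators and trackers along every sample path, deducing a uniform bound on stepsize ratios, and converting between the weights. *Can the theorem be proved without bounding these ratios?*

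It can, and the resulting proof is elementary and self-contained. Our contributions are:

- **Error control at the largest stepsize.** No current stepsize exceeds any stepsize used $d_G$ rounds earlier. A bounded weight in the STORM recursion absorbs this lag at the cost of a factor $d_G+1$ (Lemma 3). The pathwise increment bounds, the ratio bound and the conversion are then unnecessary.

- **Direct descent and closure.** Expanding the descent inequality node by node controls both the gradients and the directions that the algorithm accumulates. One Cauchy–Schwarz inequality then serves for both the budget and the output.

- **Unbounded noise.** As a by-product, the theorem holds with the same constant under a fourth-moment condition. In that setting a deterministic ratio bound can be false.

## 2 Related Work

### 2.1 Decentralized Optimization with Unequal Stepsizes

The algorithm and Theorem 1 belong to the source paper, whose Appendix A contains the only earlier proof we know. We keep its broad order of argument, its decomposition of the STORM innovation, and its observation that envelopes cross the graph in $d_G$ rounds. None of its lemmas is assumed.

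Other analyses make adaptive stepsizes agree across nodes. Chen et al. (2023) and Huang et al. (2024) track them by averaging. For deterministic convex problems, Chen et al. (2026) use neighbor minima and show that the stepsizes coincide after finitely many rounds. Our use of norms of whole sequences follows a familiar practice in gradient tracking (Xu et al., 2015; Nedić et al., 2017).

### 2.2 Noise Adaptivity and Recursive Estimation

The STORM error recursion, and the use of a time-varying weight on its squared error, come from Cutkosky & Orabona (2019). Logarithmic summation of normalized increments is standard for AdaGrad-Norm (Ward et al., 2019). Removing stepsize weights through the expected square root of the accumulator is also an established centralized technique (Wang et al., 2023; Yuan, 2026).

### 2.3 Potentials for Delayed Information

Adding a window of past terms to a potential is the classical Lyapunov–Krasovskii method for delay systems (Fridman, 2014). In adaptive optimization, Wang et al. (2023) absorb a one-round stepsize lag with a telescoping auxiliary function. Lemma 3 is in the same spirit. We have not seen its particular weight, or its use in place of a stepsize comparison, elsewhere.

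## 3 PRELIMINARIES

### 3.1 Problem Formulation and Notation

A network of $n$ nodes minimizes $F=\frac1n\sum_{i=1}^n f_i$, where each $f_i:\mathbb R^p\to\mathbb R$ is differentiable. Node $i$ has a jointly measurable oracle $g_i(x;\xi)$ with $\xi\sim\mathcal D_i$. Its noise and variance are

$$\delta_i(x;\xi)=g_i(x;\xi)-\nabla f_i(x),\qquad \varsigma_i^2(x)=\mathbb E_\xi\|\delta_i(x;\xi)\|^2 .$$

A bar denotes an average over nodes, and logarithms are natural.

### 3.2 Assumptions

The hypotheses are those of the source paper.

**Assumption 3.1** (Mean-square smoothness). For some $L>0$ and all $i,x,y$,

$$\mathbb E_\xi\|g_i(x;\xi)-g_i(y;\xi)\|^2\le L^2\|x-y\|^2 .$$

**Assumption 3.2** (Sampling and noise). Every sample at node $i$ has law $\mathcal D_i$ and is independent of the past and of the other samples of its round. For some $K\ge0$ and all $i,x$, we have $\mathbb E_\xi\delta_i(x;\xi)=0$ and $\|\delta_i(x;\xi)\|\le K$ almost surely.

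**Assumption 3.3** (Objective and initialization). We have $F_*=\inf F>-\infty$, and the starting point $x_0$ is deterministic and shared by the nodes.

**Assumption 3.4** (Network). The matrix $W$ is symmetric and nonnegative, with $W\mathbf 1=\mathbf 1$ and $\rho=\|W-J\|_2<1$, where $J=\mathbf 1\mathbf 1^\top/n$. The closed neighborhoods $\mathcal N_i^+=\{i\}\cup\{j:W_{ij}>0\}$ define a connected graph of diameter $d_G$. Rounds are synchronous.

Jensen's inequality shows that $\nabla f_i$ and $\nabla F$ are $L$-Lipschitz. Put

$$\Delta_0=F(x_0)-F_*,\qquad H_0=\frac1n\sum_i\|\nabla f_i(x_0)-\nabla F(x_0)\|^2 .$$

### 3.3 Cumulative Variance and Stationarity

For the iterates $x_t^i$ defined below, let

$$\mathcal V_T=\sum_{t=0}^{T-1}\frac1n\sum_i\mathbb E\,\varsigma_i^2(x_{t+1}^i).$$

The output is $x_{\hat t}^I$, where $(\hat t,I)$ is uniform on $\{0,\dots,T-1\}\times\{1,\dots,n\}$ and independent of the run.

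## 4 Algorithm

We restate Algorithm 1 of the source paper. Fix $\eta,s_0,\gamma>0$ and write $a=\eta/s_0$. Start from

$$x_0^i=x_0,\qquad B_0^i=Q_{-1}^i=s_0^2,\qquad u_0^i=g_i(x_0;\xi_0^i),\qquad w_0^i=\sum_jW_{ij}u_0^j .$$

In round $t\ge0$, node $i$ updates its envelope, refresh coefficient and model:

$$Q_t^i=\max\Big\{B_t^i+\|w_t^i\|^2,\ \max_{j\in\mathcal N_i^+}Q_{t-1}^j\Big\},\qquad \beta_t^i=\frac{s_0}{\sqrt{Q_t^i}},\tag{1}$$

$$x_{t+1}^i=\sum_jW_{ij}x_t^j-a\beta_t^iw_t^i .\tag{2}$$

It then draws $\xi_{t+1}^i,\xi_{t+1}^{i\prime}$ and updates its estimator, tracker, noise proxy and budget:

$$u_{t+1}^i=g_i(x_{t+1}^i;\xi_{t+1}^i)+(1-\beta_t^i)\big(u_t^i-g_i(x_t^i;\xi_{t+1}^i)\big),\tag{3}$$

$$w_{t+1}^i=\sum_jW_{ij}\big(w_t^j+u_{t+1}^j-u_t^j\big),\tag{4}$$

$$z_{t+1}^i=\tfrac12\big\|g_i(x_{t+1}^i;\xi_{t+1}^i)-g_i(x_{t+1}^i;\xi_{t+1}^{i\prime})\big\|^2,\qquad B_{t+1}^i=B_t^i+\|w_t^i\|^2+\gamma z_{t+1}^i .\tag{5}$$

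Let $\mathcal H_t$ be the history before these draws, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$. Everything in (1) and (2) is $\mathcal H_t$-measurable. Independence of the two samples gives $\mathbb E_tz_{t+1}^i=\varsigma_i^2(x_{t+1}^i)$.

## 5 Convergence Analysis

### 5.1 Cumulative-Variance-Adaptive Convergence

**Theorem 1** (Anonymous, 2026, Theorem 1). *Let Assumptions 3.1–3.4 hold and let $\eta,s_0,\gamma>0$. There is a finite $C_\star$, depending only on $n,L,K,\rho,d_G,\Delta_0,H_0,\eta,s_0,\gamma$, such that for all $T\ge1$ the iteration (1)–(5) satisfies*

$$\mathbb E\|\nabla F(x_{\hat t}^I)\|\le\frac{C_\star}{\sqrt T}\,(1+\mathcal V_T^{1/4})\sqrt{\log(2+\sqrt{\mathcal V_T})}.\tag{6}$$

Appendix A gives the full proof and an explicit $C_\star$.

### 5.2 Noise Regimes

The source paper's rates follow by substitution in (6):

- If $\varsigma_i^2\le\sigma^2$ everywhere, the rate is $\widetilde O(T^{-1/2}+\sqrt\sigma\,T^{-1/4})$.
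- If $\sup_T\mathcal V_T<\infty$, it is $O(T^{-1/2})$.
- If $\mathcal V_T=O(T^r)$ with $0<r\le1$, it is $O(T^{-1/2+r/4}\sqrt{\log(2+T)})$.

The new proof also allows unbounded noise.

**Proposition 1** (Fourth-moment noise). *Theorem 1 holds with the same $C_\star$ if the almost-sure bound in Assumption 3.2 is replaced by*

$$\mathbb E_\xi\|\delta_i(x;\xi)\|^4\le K^2\varsigma_i^2(x)<\infty\qquad\text{for all }i,x.\tag{7}$$

Noise bounded by $K$ satisfies (7). So does centered Gaussian noise with $\varsigma_i^2(x)\le K^2/3$.

### 5.3 Proof Overview

The proof has three stages.

**1. Bound the steps and innovations.** The normalization in (1) bounds their total expected squared size by a multiple of $h$, a logarithm of the expected final scale.

**2. Bound the direction error.** The weighted STORM recursion controls every estimator at the largest stepsize. A linear contraction controls disagreement among both models and trackers. The stepsize-weighted squared error of the directions is therefore $O(h)$.

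**3. Descend and close.** Descent bounds the weighted energies of the directions and gradients by $O(h)$. The first bound shows that the expected final scale is $O(1+\sqrt{\mathcal V_T})$. The second then gives (6).

## 6 Conclusion

The cumulative-variance guarantee does not require comparable stepsizes. It is enough that each stepsize is at most those used everywhere $d_G$ rounds earlier, because the STORM recursion tolerates that lag. This observation removes the pathwise scale analysis from the original proof and extends the result to Gaussian noise.

## A Complete Convergence Analysis

### A.1 Notation and Preliminaries

Fix $T\ge1$ and write $d=d_G$. For a random array of vectors $v=(v_t^i)$, define the pathwise and mean-square norms

$$|v|=\Big(\frac1n\sum_{t=0}^{T-1}\sum_i\|v_t^i\|^2\Big)^{1/2},\qquad \|v\|_T=\big(\mathbb E|v|^2\big)^{1/2}.$$

Write $(v^\perp)_t^i=v_t^i-\bar v_t$ and $(Dv)_t^i=v_{t+1}^i-v_t^i$. Scalar arrays multiply entrywise, and matrices act on the node index. A sequence without a node index, such as $G_t=\nabla F(\bar x_t)$, is copied to all nodes. Set

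$$\Lambda=\max_i\frac{\sqrt{B_T^i}}{s_0}\ge1,\qquad Y=\mathbb E\Lambda,\qquad h=1+2\log Y\ge1 .$$

Since $0<\beta_t^i\le1$, the gradients are Lipschitz and $\varsigma_i^2\le K^2$, induction on $t$ shows that every vector in (1)–(5) is square integrable. Hence $Y$ and all the norms below are finite.

**The envelope.** For $t<T$ we have $B_t^i+\|w_t^i\|^2\le B_T^i$, so induction in (1) gives $Q_t^i\le\max_jB_T^j$. Thus

$$1/\Lambda\le\beta_t^i\le1\qquad(0\le t<T).\tag{A.1}$$

Put $\beta_t^i=1$ for $t<0$. By (1), $\beta_t^i\le\beta_{t-1}^j$ whenever $j\in\mathcal N_i^+$, including $j=i$. Any two nodes are joined by exactly $d$ such steps, so

$$\beta_t^*:=\max_i\beta_t^i\le\beta_{t-d}^j\qquad\text{for every }j.\tag{A.2}$$

**The estimation error.** Let $e_t^i=u_t^i-\nabla f_i(x_t^i)$. Let $\delta^+$ and $\delta^-$ be the arrays whose $(t,i)$ entries are $\delta_i(x_{t+1}^i;\xi_{t+1}^i)$ and $\delta_i(x_t^i;\xi_{t+1}^i)$. Then (3) reads

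$$e_{t+1}^i=(1-\beta_t^i)e_t^i+\zeta_t^i,\qquad \zeta=\beta\delta^++(1-\beta)(\delta^+-\delta^-),\qquad \mathbb E_t\zeta_t^i=0 .\tag{A.3}$$

Each entry of $\delta^+-\delta^-$ is a same-sample oracle difference minus its conditional mean. Centering does not increase a second moment, so Assumption 3.1 gives

$$\|\zeta\|_T\le\|\beta\delta^+\|_T+L\|Dx\|_T .\tag{A.4}$$

### A.2 Auxiliary Lemmas

**Lemma 1** (Self-normalization). *With $c=s_0^2+2\gamma K^2$,*

$$\|\beta w\|_T^2+\gamma\|\beta\delta^+\|_T^2\le ch .$$

*Proof.* Fix a node, drop its index, and put $y_t=B_{t+1}-B_t=\|w_t\|^2+\gamma z_{t+1}$. Since $z_{t+1}\le2K^2$ and $Q_t\ge s_0^2$, we have $B_{t+1}\le Q_t+2\gamma K^2\le c/\beta_t^2$. Hence

$$\mathbb E_t[\beta_t^2y_t]\le c\,\mathbb E_t[y_t/B_{t+1}].\tag{A.5}$$

The left side equals $\|\beta_tw_t\|^2+\gamma\,\mathbb E_t\|\beta_t\delta_t^+\|^2$. On the right, $y_t/B_{t+1}\le\log(B_{t+1}/B_t)$, and these logarithms sum over $t<T$ to at most $2\log\Lambda$. Take expectations, use $2\,\mathbb E\log\Lambda\le2\log Y\le h$, and average over nodes. □

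**Lemma 2** (Mixing). *If square-integrable arrays satisfy $v_{t+1}=Wv_t+r_t$, then*

$$(1-\rho)\|v^\perp\|_T\le\Big(\frac1n\sum_i\mathbb E\|v_0^i-\bar v_0\|^2\Big)^{1/2}+\|r\|_T .$$

*Proof.* We have $v_{t+1}^\perp=(W-J)v_t^\perp+r_t^\perp$. So $v^\perp$ is the sum of its time-zero slice and the arrays $(W-J)v^\perp$ and $r^\perp$, each delayed by one round. The delayed arrays have norms at most $\rho\|v^\perp\|_T$ and $\|r\|_T$. Apply the triangle inequality. □

The next lemma takes the place of the stepsize comparison.

**Lemma 3** (Estimation error at the largest stepsize).

$$\|\sqrt{\beta^*}\,e\|_T^2\le(d+1)\big(K^2+\|\zeta\|_T^2\big).$$

*Proof.* Fix a node, drop its index, and define

$$\omega_t=1+\sum_{k=1}^{d}\beta_{t-k}\ \in[1,d+1].$$

Using $\omega_{t+1}\ge1$ and then (A.2),

$$\omega_{t+1}(1-\beta_t)^2\le\omega_{t+1}(1-\beta_t)\le\omega_{t+1}-\beta_t=\omega_t-\beta_{t-d}\le\omega_t-\beta_t^* .$$

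The weight $\omega_{t+1}$ is $\mathcal H_t$-measurable, so (A.3) gives

$$\begin{aligned}\mathbb E_t\big[\omega_{t+1}\|e_{t+1}\|^2\big]&=\omega_{t+1}(1-\beta_t)^2\|e_t\|^2+\omega_{t+1}\mathbb E_t\|\zeta_t\|^2\\&\le\omega_t\|e_t\|^2-\beta_t^*\|e_t\|^2+(d+1)\,\mathbb E_t\|\zeta_t\|^2 .\end{aligned}$$

Take expectations, sum over $t<T$, use $\mathbb E[\omega_0\|e_0\|^2]\le(d+1)K^2$, and average over nodes. □

**Lemma 4** (Consensus and direction error). *With $M=\sqrt{H_0}+\sqrt{c/\gamma}+2La\sqrt c/(1-\rho)$,*

$$L\|x^\perp\|_T\le M\sqrt h,\qquad \|\sqrt\beta\,(w-G)\|_T\le\frac{7\sqrt{d+1}}{1-\rho}\,M\sqrt h .$$

*Proof.* Write $m=M\sqrt h$ and $\nu=\sqrt{2(d+1)}$. Since $K^2\le c/\gamma$, we have $\sqrt{H_0}+K\le m$.

*Models.* By (2), Lemma 2 applies to $x$ with $r=-a\beta w$ and no initial disagreement. Also $Dx=(W-I)x^\perp-a\beta w$. Lemma 1 therefore gives

$$\|x^\perp\|_T\le\frac{a\sqrt{ch}}{1-\rho},\qquad \|Dx\|_T\le(1+\rho)\|x^\perp\|_T+a\sqrt{ch}\le\frac{2a\sqrt{ch}}{1-\rho}.$$

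In particular, $L\|x^\perp\|_T\le m$ and $L\|Dx\|_T\le m$.

*Estimators.* By (A.4) and Lemma 1, $\|\zeta\|_T\le\sqrt{ch/\gamma}+2La\sqrt{ch}/(1-\rho)\le m$. Lemma 3 now gives $\|\sqrt{\beta^*}e\|_T\le\nu m$.

*Trackers.* By (A.3),

$$(Du)_t^i=\nabla f_i(x_{t+1}^i)-\nabla f_i(x_t^i)-\beta_t^ie_t^i+\zeta_t^i .$$

As $\beta\le\sqrt{\beta^*}$, it follows that $\|Du\|_T\le(2+\nu)m$. By (4), Lemma 2 applies to $w$ with $r=WDu$, and $\|W\|_2=1$. Its initial term is at most $\sqrt{H_0}+K\le m$, because $w_0^\perp=Wu_0^\perp$ and $u_0^i=\nabla f_i(x_0)+e_0^i$. Thus

$$\|w^\perp\|_T\le\frac{(3+\nu)m}{1-\rho}.$$

*Directions.* Averaging (4) and the initialization gives $\bar w_t=\bar u_t$, so

$$w_t^i-G_t=(w^\perp)_t^i+\bar e_t+\frac1n\sum_j\big(\nabla f_j(x_t^j)-\nabla f_j(\bar x_t)\big).$$

Multiply by $\sqrt{\beta_t^i}\le\sqrt{\beta_t^*}\le1$ and apply Jensen's inequality to the two averages:

$$\|\sqrt\beta\,(w-G)\|_T\le\|w^\perp\|_T+\|\sqrt{\beta^*}e\|_T+L\|x^\perp\|_T\le\frac{(4+2\nu)m}{1-\rho}.$$

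Finally, $4+2\nu\le7\sqrt{d+1}$. □

### A.3 Proof of the Main Convergence Theorem

**Descent.** Averaging (2) gives $\bar x_{t+1}=\bar x_t-\frac an\sum_i\beta_t^iw_t^i$. By smoothness and Jensen's inequality,

$$F(\bar x_{t+1})\le F(\bar x_t)-\frac an\sum_i\beta_t^i\langle G_t,w_t^i\rangle+\frac{La^2}{2n}\sum_i\|\beta_t^iw_t^i\|^2 .$$

Substitute $2\langle G_t,w_t^i\rangle=\|G_t\|^2+\|w_t^i\|^2-\|w_t^i-G_t\|^2$, sum over $t<T$, use $F\ge F_*$, and take expectations. Lemmas 1 and 4 give

$$\|\sqrt\beta\,G\|_T^2+\|\sqrt\beta\,w\|_T^2\le\frac{2\Delta_0}{a}+La\|\beta w\|_T^2+\|\sqrt\beta\,(w-G)\|_T^2\le Ah,$$

where

$$A=\frac{2\Delta_0}{a}+Lac+\frac{49(d+1)M^2}{(1-\rho)^2}.$$

For any array $v$, (A.1) and Cauchy–Schwarz give $\mathbb E|v|\le\mathbb E\big[\sqrt\Lambda\,|\sqrt\beta\,v|\big]\le\sqrt Y\,\|\sqrt\beta\,v\|_T$. Therefore

$$\mathbb E|w|\le\sqrt{AYh},\qquad \mathbb E|G|\le\sqrt{AYh}.\tag{A.6}$$

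**Closure.** Summing (5) and bounding a maximum by a sum,

$$s_0^2\Lambda^2\le s_0^2+n|w|^2+\gamma\sum_{t<T}\sum_iz_{t+1}^i .$$

The double sum has expectation $n\mathcal V_T$. Take square roots and then expectations. With $b=nA/s_0^2>0$, Jensen's inequality and (A.6) yield

$$Y\le1+\frac{\sqrt{n\gamma\mathcal V_T}}{s_0}+\sqrt{bYh}.$$

The tangent bound $\log Y\le Y/(4b)+\log(4b)-1$ shows that

$$\sqrt{bYh}\le\frac Y2+\frac b2+b\log Y\le\frac{3Y}4+b\log(1+4b).$$

Absorbing $3Y/4$ on the left, and setting $R=4\big(1+\sqrt{n\gamma}/s_0+b\log(1+4b)\big)$, we obtain

$$Y\le R\,(1+\sqrt{\mathcal V_T}),\qquad h\le8\log R\cdot\log(2+\sqrt{\mathcal V_T}).\tag{A.7}$$

The second bound follows from the first because $\log R\ge1$ and $\log(2+\sqrt{\mathcal V_T})\ge\frac12$.

**Output.** We have $\|\nabla F(x_t^i)\|\le\|G_t\|+L\|x_t^i-\bar x_t\|$. Apply Cauchy–Schwarz over $(t,i)$, followed by (A.6), Lemma 4 and $M^2\le AY$:

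$$\mathbb E\|\nabla F(x_{\hat t}^I)\|\le\frac{\mathbb E|G|+L\|x^\perp\|_T}{\sqrt T}\le2\sqrt{\frac{AYh}{T}} .$$

By (A.7) and $\sqrt{1+\sqrt{\mathcal V_T}}\le1+\mathcal V_T^{1/4}$, this proves (6) with

$$C_\star=6\sqrt{AR\log R}.$$

The constants $A$ and $R$ depend only on the quantities listed in Theorem 1. □

### A.4 Unbounded Noise

This subsection is not needed for Theorem 1.

*Proof of Proposition 1.* By Jensen's inequality, (7) implies $\varsigma_i^2\le K^2$. The argument above uses more than this only to obtain (A.5), so it suffices to recover that inequality.

Fix a node and a round. Write $z_{t+1}=\frac12\|\delta-\delta'\|^2$, where $\delta,\delta'$ are conditionally independent, identically distributed and centered. Expanding the square,

$$4\,\mathbb E_tz_{t+1}^2=2\,\mathbb E_t\|\delta\|^4+2\big(\mathbb E_t\|\delta\|^2\big)^2+4\,\mathbb E_t\langle\delta,\delta'\rangle^2\le8\,\mathbb E_t\|\delta\|^4\le8K^2\,\mathbb E_tz_{t+1}.$$

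Together with $\mathbb E_tz_{t+1}\le K^2$, this gives $\mathbb E_t[y_tz_{t+1}]\le2K^2\mathbb E_ty_t$. Since $B_{t+1}\le Q_t+\gamma z_{t+1}$,

$$\mathbb E_t[y_tB_{t+1}]\le(Q_t+2\gamma K^2)\,\mathbb E_ty_t\le\frac{c}{\beta_t^2}\,\mathbb E_ty_t .$$

The Cauchy–Schwarz inequality $(\mathbb E_ty_t)^2\le\mathbb E_t[y_tB_{t+1}]\,\mathbb E_t[y_t/B_{t+1}]$ now gives (A.5). □

## B Relationship to the Existing Analysis

### B.1 Which arguments are removed

The source proof uses twelve lemmas and more than twenty auxiliary constants. The table shows what becomes of each part.

| Source paper | This paper |
|---|---|
| Lemmas A.1–A.2: envelope properties and moments of all orders | Inequalities (A.1)–(A.2) and second moments |
| Lemma A.3: pathwise bounds on model, estimator and tracker increments | Not needed |
| Lemma A.4: uniform ratio bound, with a separate initial phase | Not needed |
| Lemma A.5: separate direction and proxy budgets | One estimate, Lemma 1 |
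| Lemmas A.6–A.7: consensus, estimation and tracking | Lemmas 2–4, with the weight $\omega_t$ added |
| Lemma A.8: conversion between local and averaged weights | Not needed |
| Lemma A.9: descent with a residual for unequal stepsizes | Nodewise expansion, with no residual |
| Lemma A.10: decomposition through a proxy-only budget | Not needed; (A.6) serves for budget and output |
| Lemmas A.11–A.12: scalar closure | Same tangent bound, giving (A.7) |

Array norms shorten the bookkeeping, but the four deleted lemmas do not reappear in that notation. Their conclusions are never derived or used.

The ratio bound can even fail where our proof applies. Take additive standard Gaussian noise, which Proposition 1 covers, and $W\ne J$. Two rows $i,j$ of $W$ then differ, and they are linearly independent because each sums to one. So $(w_0^i,w_0^j)$ is a nondegenerate Gaussian vector, and

$$\frac{Q_0^i}{Q_0^j}=\frac{s_0^2+\|w_0^i\|^2}{s_0^2+\|w_0^j\|^2}$$

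has no deterministic upper bound.

### B.2 Scope

Theorem 1 is proved for the same algorithm, assumptions, hyperparameters, horizons and output rule as in the source paper, and its constant depends on the same parameters. Our expression for $C_\star$ differs from the one given there, and we do not claim that it is smaller for every parameter choice.
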